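# Parallel Unmasking Under Partly Known Dependence: Contracting the Error of a Low-Influence Draft

Claude

*Autonomous unpublished manuscript*

## Abstract

With $K$ calls to a masked model, a parallel decoder that knows nothing about its target loses, in the worst case, roughly a $1/K$ fraction of the target's total correlation. Many recent decoders add a cheap and imperfect joint model, the draft. We prove that a decoder then pays only for the dependence its draft misses, provided that revealing one token has bounded influence on the draft's other predictions. For a draft $r$ of influence at most $\kappa$, any target $p$ on $n$ tokens over $q$ symbols, and $\rho,\epsilon\in(0,1]$, an explicit decoder attains KL error at most $\rho\,D_{\rm KL}(p\|r)+\epsilon$. It uses $O\big((1+\kappa)\log n\,\log(nq/\epsilon)/\rho\big)$ calls to exact target conditionals and $n$ sequential draft steps. The dependence on $\kappa$ and $\rho$ is optimal up to logarithms for uniform-order decoders with at most $n/4$ calls scheduled in advance. Some restriction on the draft is unavoidable: with $q=O(n)$, a draft can be within $O(\log n)$ nats of every target in a family on which every algorithm needs $\Omega(n)$ calls. Finally, given a ladder of low-influence drafts whose cost grows as a superlinear power of inverse error, generation costs only polylogarithmically many passes of the best model, with error within a logarithmic factor of that model's.

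## 1 Introduction

One call to a masked diffusion model returns a conditional law for every masked position. A decoder that fills many positions from one call must get their mutual dependence from somewhere else, or ignore it. Anonymous (2027) determined the exact minimax price of ignoring it. That price is proportional to the dependence in the whole sequence, which can grow linearly with its length. Yet much of this dependence may be simple enough for a far smaller model to represent. Suppose such a model is available, and we do not know where it is wrong. Can $K$ calls to the large model remove most of the small model's error, even when that error is much larger than $K$ nats?

Schedule theory bounds the error of factorized decoding by information profiles, total correlation, dual total correlation, and their refinements (Li & Cai, 2025; Lavenant & Zanella, 2025; Chen et al., 2026; Zhao & Cai, 2026; Dmitriev et al., 2026; Wainwright, 2026). Hidden codes show that nearly $n$ calls can be necessary (Chen et al., 2026; Chen & Wang, 2026). A separate line of work supplies dependence through autoregressive copulas, auxiliary samplers, probabilistic circuits, or Markov chains (Liu et al., 2025; Israel et al., 2025; Bansal & Sanghavi, 2025; Li et al., 2026; Ahmed et al., 2026). The closest guarantee is that of Liu et al. (2025): information projection of a draft onto the true marginals improves the draft. It gives no rate in the number of calls, and the projection does nothing when the marginals already agree. We know of no earlier bound under which calls to the large model remove an arbitrarily large fraction of a dependent draft's error.

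Our approach is to follow the advantage of the target over the draft as tokens are revealed. A call measures this advantage at every masked position. The measurement becomes outdated when the target learns something new, or when the draft catches up. The first effect is governed by the same schedule loads as factorized decoding. The second proceeds at a rate set by the draft's influence and is proportional to the draft's current error. Both can therefore be charged to $D_{\rm KL}(p\|r)$.

The paper has three main results.

- **Contraction of draft error.** With exact target conditionals and a draft of influence at most $\kappa$, a fixed schedule multiplies the draft's KL error by $\widetilde O((1+\kappa)/K)$ once this factor is at most one, up to an additive tolerance. The target is arbitrary. A version for unrestricted drafts adds an explicit term for influence above $\kappa$.
- **Necessity of the influence factor.** For some drafts of influence at most $\kappa\le2n$ and error $O(\log\kappa)$, every algorithm needs $\Omega(\kappa)$ calls, even with remasking and arbitrary queries. For uniform-order schedules with $K\le n/4$, the full rate $\kappa/K$ is tight up to logarithms.
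- **Learned predictors and model ladders.** The bound extends to drafts that are not joint laws, with a term for their inconsistency. Corrections can also be chained across models. Under an explicit cost–accuracy hypothesis, total correlation then disappears from the cost of generation.

The results concern rates, and we have not optimized constants.

## 2 Background and Motivation

**Total correlation is the error of one particular draft.** Total correlation is the KL divergence from the target to the product of its marginals. The known bounds thus say that $K$ calls shrink the error of a product draft by a factor $O(\log n/K)$. Their proofs use the fact that a product draft never changes its predictions, so the target's expected advantage over it can only grow. For a dependent draft this monotonicity fails.

**Correcting a draft differs from verifying it.** Speculative decoding compares each proposed token with the target conditional at that token's own prefix (Leviathan et al., 2023). One masked call provides conditionals at a single context. It does, however, provide them at all remaining positions. We use that information to correct many later draft steps.

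**An accurate draft can still hide its errors.** Imagine that the target recognizes a global pattern after some number of reveals, and the draft recognizes it one token later. The draft loses very little likelihood. But the two models differ at only one stage, so a decoder that does not call the target at that stage learns nothing. Here a single token changes the draft's predictions everywhere. Bounded influence excludes such abrupt recovery and makes the draft's errors last long enough to be observed.

## 3 From draft error to schedule loads

Fix $n\ge3$, an alphabet $\mathcal X$ of size $q\ge2$, and laws $p,r$ on $\mathcal X^n$ with
$$\Delta=D_{\rm KL}(p\|r)<\infty .$$
A *call* returns $p_i(\cdot\mid x_S)$ for all $i\notin S$ at one context $x_S$. Draft conditionals are free until Section 5.2. Conventions at target-null contexts do not affect the upper bounds. Logarithms are natural.

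**Schedules and loads.** Positions are revealed in a uniform order $\pi$. A schedule $\mathcal N$ makes its calls after $0=s_1<\dots<s_K\le n-1$ reveals. Let $s(t)$ be the last call time not exceeding $t$. Following Anonymous (2027), define
$$d(u)=\#\{t<n:\ s(t)<u\le t\},\qquad w_u=\min\{u,n-u\},\qquad M_{\mathcal N}=\max_{1\le u<n}\frac{d(u)}{w_u}.\tag{1}$$
That paper computes the minimum $R_{n,K}$ of $M_{\mathcal N}$. We need only one consequence of its greedy construction, checked in Appendix A.3:
$$\text{for }0<M\le1,\text{ some schedule has }M_{\mathcal N}\le M\text{ and at most }4\log n/M\text{ calls.}\tag{2}$$

**The anchored decoder.** Write $p_i^t,r_i^t$ for the target and draft conditionals at a masked position $i$ after $t$ reveals. Split the target, symbol by symbol, into a clipped multiple of the draft and an excess:
$$c_i^t=\min\{p_i^t/r_i^t,\,3\},\qquad e_i^t=(p_i^t-3r_i^t)_+,\qquad p_i^t=c_i^tr_i^t+e_i^t,\tag{3}$$
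with $0/0=1$. Fix $\epsilon\in(0,1]$ and put
$$\lambda=\frac{\epsilon}{n^2q},\qquad L=\log(1+1/\lambda)>2 .$$
After $t$ reveals, the decoder draws the token at $i=\pi_{t+1}$ from
$$\boxed{\ \widehat p_i^{\,t}\ \propto\ c_i^{s(t)}\,r_i^t+e_i^{s(t)}+\lambda.\ }\tag{4}$$
The draft sees every new token, while its correction is refreshed only at calls. For a product draft, Eq. (4) is ordinary parallel unmasking with a floor $\lambda$. Reweighting a joint model by ratios of marginals goes back to Liu et al. (2025), and the split in Eq. (3) resembles the one in speculative sampling.

If $\widehat p_\pi$ is the output law for order $\pi$, the loss is
$$E_{\mathcal N}(p,r)=\mathbb E_\pi D_{\rm KL}(p\|\widehat p_\pi).$$
By convexity, it also bounds the KL error of the output with the order hidden.

**The error profile.** From now on, expectations use $X\sim p$ and an independent uniform order. An omitted position index means the *probe* $\pi_n$, which is masked at all times $t\le n-1$. An unindexed sum runs over symbols. The chain rule gives
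$$Z_t=\mathbb E\,D_{\rm KL}(p^t\|r^t),\qquad \sum_{t=0}^{n-1}Z_t=\Delta.\tag{5}$$

**Influence.** Take a draft-positive context $x_S$ with $|S|=u\le n-2$, a masked position $j$, and a symbol $b$ with $r_j(b\mid x_S)>0$. Define
$$I^u_j(b)=\frac{w_{u+1}}{n-u-1}\sum_{i\notin S\cup\{j\}}\big\|r_i(\cdot\mid x_S,X_j=b)-r_i(\cdot\mid x_S)\big\|_1 .\tag{6}$$
The sum is the total influence familiar from Dobrushin (1970) and from spectral independence (Anari et al., 2020). The prefactor is at most one, and it allows the first few tokens to have a wide effect. We say that $r$ has *influence at most $\kappa$* if Eq. (6) never exceeds $\kappa$. For an arbitrary draft and any $\kappa\ge0$, let
$$\tau_u=\mathbb E\sum(p^u+r^u)(I^u-\kappa)_+,\qquad \tau=\sum_{u=0}^{n-2}\tau_u,\qquad \Delta_\kappa=\Delta+\tau .\tag{7}$$
We call $\Delta_\kappa$ the draft's *budget*. It equals $\Delta$ when the influence is at most $\kappa$.

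**Two sources of error.** Let $\mathsf{kl}(x,y)=x\log(x/y)-x+y\ge0$ and $g^t=\log(1+e^t/\lambda)$. For $s\le t$, define
$$G_{s,t}=\mathbb E\sum\mathsf{kl}(c^tr^t,c^sr^t),\qquad B_{s,t}=G_{s,t}+\mathbb E\sum\mathsf{kl}(e^t,e^s+\lambda),$$
$$\Phi_t=\mathbb E\sum\big(p^t\log c^t+e^tg^t\big),\qquad f^s=c^s-1+3g^s .$$
Here $B_{s,t}$ measures the damage from using at time $t$ a correction made at time $s$. The potential $\Phi_t$ is a modified form of the advantage $Z_t$.

**Lemma 3.1 (Stale-correction inequality).** We have $E_{\mathcal N}(p,r)\le\sum_tB_{s(t),t}$ and $0\le\Phi_t\le2LZ_t$. For $s\le t\le n-1$,
$$B_{s,t}\le\Phi_t-\Phi_s+\mathbb E\sum f^s\,(r^t-r^s)+q\lambda.\tag{8}$$

The expectation in Eq. (8) measures how far the draft has moved in the direction of the stored correction.

**Lemma 3.2 (Bounded catch-up).** For $s\le u\le n-2$, put
$$\Gamma_{s,u}=\frac{64}{w_{u+1}}\big[\kappa(Z_u+G_{s,u})+\tau_u\big].$$
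Then
$$\Big|\mathbb E\sum f^s(r^{u+1}-r^u)\Big|\le2L\,\Gamma_{s,u},\qquad \mathbb E\sum(c^s-1)^2\,|r^{u+1}-r^u|\le\Gamma_{s,u}.\tag{9}$$

If the next token were drawn from the draft, the draft's predictions would have no drift. Their drift under the target therefore comes entirely from $p-r$. Pairing it with the stored correction gives a product of two errors, which is what KL controls. Both lemmas are proved in Appendix A.

## 4 Contraction with deterministic schedules

**Theorem 4.1 (Contraction of draft error).** Let $\kappa\ge0$, and let the schedule satisfy $512(1+\kappa)LM_{\mathcal N}\le\rho\le1$. For all $p,r$ with $\Delta<\infty$, the anchored decoder with exact conditionals satisfies
$$\boxed{\ E_{\mathcal N}(p,r)\le\sum_{t=0}^{n-1}B_{s(t),t}\le\rho\,\Delta_\kappa+\epsilon.\ }\tag{10}$$

For a given schedule, the decoder uses neither $\kappa$ nor $\Delta$. In particular, the minimax schedule for unknown dependence gives $\rho=512(1+\kappa)LR_{n,K}$ simultaneously for every $\kappa$ that makes this at most one.

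**Corollary 4.2 (Calls for a low-influence draft).** If $r$ has influence at most $\kappa$ and $\rho\in(0,1]$, then at most $2048(1+\kappa)L\log n/\rho$ calls give error at most $\rho\Delta+\epsilon$. Error $2\epsilon$ is attained with
$$O\Big((1+\kappa)\big(1+\Delta/\epsilon\big)\log n\,\log(nq/\epsilon)\Big)$$
calls.

This follows from Eq. (2). A polylogarithmic number of calls thus removes 99% of the error of a constant-influence draft, up to $\epsilon$, however large that error is.

**Proof of Theorem 4.1.** Write $M=M_{\mathcal N}$, $\mathcal B=\sum_tB_{s(t),t}<\infty$, and $\delta_u=\Phi_u-\Phi_{u-1}$. The two lemmas give
$$B_{s,t}\le\sum_{u=s+1}^{t}\big(\delta_u+2L\Gamma_{s,u-1}\big)+q\lambda.\tag{11}$$
Sum this over $t$ with $s=s(t)$. Index $u$ occurs $d(u)$ times, each time with $s(t)=s(u-1)$. Hence
$$\mathcal B\le\sum_{u=1}^{n-1}d(u)\delta_u+2L\sum_{u=1}^{n-1}d(u)\Gamma_{s(u-1),u-1}+nq\lambda.\tag{12}$$
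Since $d(u)\le Mw_u$ and $G\le B$,
$$\sum_ud(u)\Gamma_{s(u-1),u-1}\le64M(\kappa\Delta+\kappa\mathcal B+\tau).\tag{13}$$

The jumps $\delta_u$ may be negative, so we cannot directly replace their loads by $Mw_u$. Put $\eta_u=2L\Gamma_{u-1,u-1}+q\lambda\ge0$. Equation (11) for a single step gives $\delta_u+\eta_u\ge B_{u-1,u}\ge0$. Therefore
$$\sum_ud(u)\delta_u\le M\sum_uw_u(\delta_u+\eta_u).$$
Summation by parts, with $w_0=w_n=0$, gives
$$\sum_{u=1}^{n-1}w_u\delta_u=\sum_{u=0}^{n-1}(w_u-w_{u+1})\Phi_u\le\sum_u\Phi_u\le2L\Delta .$$
Because $G_{u,u}=0$ and $\sum_uw_u\le n^2/4$,
$$\sum_uw_u\eta_u\le128L(\kappa\Delta+\tau)+n^2q\lambda/4 .$$
Substituting into Eq. (12),
$$\mathcal B\le256LM\big((1+\kappa)\Delta+\tau\big)+128LM\kappa\,\mathcal B+\big(Mn^2/4+n\big)q\lambda .$$
The three terms are at most $\rho\Delta_\kappa/2$, $\mathcal B/4$, and $7\epsilon/12$. Rearranging proves the claim. ∎

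**Which drafts qualify.** Low influence is compatible with hard constraints, hidden states, and total correlation linear in $n$.

**Proposition 4.3 (Influence of standard drafts).** The following bounds hold.

| Draft | Influence at most |
|---|---|
| Product law | $0$ |
| Uniform arrangement of a fixed multiset | $2$ |
| Pólya urn with any positive initial weights | $2$ |
| Full-support law whose Dobrushin matrix has column sums at most $\alpha<1$ | $2\alpha/(1-\alpha)$ |
| Finite hidden Markov model with arbitrary emissions and transitions satisfying $P(z,y)\ge\sigma P(z',y)$ for all $z,z',y$, where $\sigma>0$ | $4/\sigma$ |

For every first-order Markov chain, with no mixing assumption, $\kappa=16\log(4n^2/\epsilon)$ gives $\tau\le\epsilon$ for all targets.

**Corollary 4.4 (Separation from factorized decoding).** Let $p$ be uniform on the even permutations of $n$ symbols, and let $r$ be uniform on all permutations. For fixed $\epsilon$, the anchored decoder attains error $2\epsilon$ with $O(\log^2n)$ calls. Every irrevocable $K$-call decoder that draws each batch independently from exact conditionals outputs a permutation with probability at most $\exp(1-n/(2K))$, even if it knows $p$ and selects positions adaptively.

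Both statements are proved in Appendix B. We next show that the factor $\kappa$ is required.

**Theorem 4.5 (Influence is necessary).** Let $n\ge4$ and $2\le m\le n$, and let $q\in[m,2m]$ be prime. There are a draft $r$ of influence at most $2m$ and a finite family of full-support targets, each with $\Delta\le\log(2m^2)$, such that the following hold.

1. Every randomized algorithm that knows $r$ and makes at most $K$ calls, at arbitrary adaptively chosen contexts, has total variation error at least $1-(2K+2)/(m-1)$ on some target.
2. Let $K\le n/4$. Suppose a decoder commits tokens in a uniform order and calls the target only at committed prefixes, at $K$ times drawn in advance independently of the order. Whatever rule it uses to draw values, on some target its output law $\widehat p$ satisfies
$$D_{\rm KL}(p\|\widehat p)\ge\tfrac1{512}\min\{1,m/K\}.$$

Taking $m=n$ in part 1 shows that a draft with total error $O(\log n)$ need not save more than a constant fraction of the calls. Part 2 matches Theorem 4.1 up to logarithms, even with the order and schedule hidden.

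**Why the lower bound holds.** Each target is concentrated on polynomials with a prescribed coefficient in degree $k$ and no higher terms. The draft averages over $k$ and that coefficient. With fewer than $k$ values revealed, the target's predictions are uniform. With more, the decoder has most likely fixed the wrong coefficient. The construction adapts the hidden Reed–Solomon dimension of Chen et al. (2026) so that one known draft is close to every target. See Appendix C.

## 5 Learned predictors and model ladders

### 5.1 Drafts that are not joint laws

A small masked network need not give the conditionals of any one law. Let $r_i(\cdot\mid x_S)$ be any predictor with strictly positive outputs, and define $\Delta=\sum_tZ_t$. This is its excess masked log loss, summed over mask levels. At a context of size $u$, write
$$\Psi(i,a\mid j,b)=r_i(a\mid x_S,X_j=b)-r_i(a\mid x_S).\tag{14}$$
With $\operatorname{avg}_j$ the average over masked $j\ne i$, define
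$$\widetilde I^u_i(a)=\frac{w_{u+1}}{r^u_i(a)}\operatorname*{avg}_j\sum_br^u_j(b)|\Psi(i,a\mid j,b)|,\qquad 
\iota^u_i(a)=\frac{w_{u+1}}{r^u_i(a)}\operatorname*{avg}_j\sum_br^u_j(b)\Psi(i,a\mid j,b).$$
These are the incoming influence and the draft's drift under its own sampling. For a joint law, $\widetilde I=I$ and $\iota=0$. For a general predictor, redefine the budget $\Delta_\kappa=\Delta+\sum_u\tau_u$ using
$$\tau_u=\mathbb E\sum\Big[(p^u+r^u)\big(\max\{I^u,\widetilde I^u\}-\kappa\big)_++r^u(\iota^u)^2\Big].\tag{15}$$

**Proposition 5.1 (Inconsistent drafts).** For $\kappa\ge4$, Lemmas 3.1 and 3.2 and Theorem 4.1 hold for every strictly positive draft predictor, with Eq. (15) in place of the first definition in Eq. (7).

The inconsistency term is thus multiplied by $\rho$ as well.

### 5.2 Charging for every model

We now drop exact access to the target and count draft evaluations. Fix $\kappa\ge4$. Let $r^{(0)},\dots,r^{(J-1)}$ be drafts with budgets at most $\Delta^{(0)},\dots,\Delta^{(J-1)}$, and let $r^{(J)}$ be any predictor. Each level $\ell\ge1$ has its own schedule $\mathcal N_\ell$, with last call time $s_\ell(t)$. At its call times it evaluates $r^{(\ell)}$ and $r^{(\ell-1)}$. The *ladder decoder* forms
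$$y_i^t=\sqrt{r_i^{(0),t}}+\sum_{\ell=1}^J\Big(\sqrt{r_i^{(\ell),s_\ell(t)}}-\sqrt{r_i^{(\ell-1),s_\ell(t)}}\Big),\tag{16}$$
clips the entries to $[0,1]$, and samples proportionally to their squares plus $\lambda$. The telescoping sum follows multilevel Monte Carlo (Giles, 2008), which Jacot (2026) applied to networks of increasing size in continuous diffusion.

Let $\varepsilon_s=\mathbb E\,D_{\rm KL}(p^s\|r^{(J),s})$ be the top predictor's defect at mask level $s$. Then $\widehat\Delta=\sum_t\varepsilon_{s_J(t)}$ is the usual predictor-error term for its schedule.

**Theorem 5.2 (Ladder bound).** Suppose $512(1+\kappa)LM_{\mathcal N_\ell}\le\rho_\ell$ for each $\ell$, with $\rho_1\le\dots\le\rho_J\le1$. Then the ladder decoder satisfies
$$\mathbb E_\pi D_{\rm KL}(p\|\widehat p_\pi)\le2L\Big(\sqrt{\widehat\Delta}+6\sum_{\ell=1}^J\sqrt{\rho_\ell\Delta^{(\ell-1)}+\epsilon}\Big)^2.\tag{17}$$

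**Corollary 5.3 (Total cost of generation).** Fix $\gamma>1$ and $0<\delta<n\log q$. Put $J=\lceil\log_2(n\log q/\delta)\rceil$ and $L_\delta=\log(nq/\min\{1,\delta\})$. Assume that

- the top predictor costs one per call and has defect at most $\delta/n$ at every mask level;
- for each $1\le k<J$, there is a draft with budget at most $2^k\delta$ and cost at most $2^{-\gamma k}$ per call.

Then a ladder decoder has KL error $O_\gamma(L_\delta\delta)$ and total model cost
$$\boxed{\ O_\gamma\big((1+\kappa)L_\delta\log n\big).\ }$$

For the same error, the minimax guarantee for factorized decoding calls the top model a number of times proportional, up to logarithms, to $\min\{\mathrm{TC},\mathrm{DTC}\}/\delta$, capped at $n$. Here TC and DTC are total and dual total correlation. Under the stated hypothesis, the ladder removes this factor. The saving is in computation, since the smallest models may still run once per token. Appendix D contains the proofs for this section.

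## 6 Conclusion

Dependency information need not be reliable to be useful. For a low-influence draft, the schedules designed for unknown dependence contract the draft's KL error, up to logarithms, as they contract total correlation. Accuracy alone does not suffice, because a draft that recovers abruptly can hide its errors from every algorithm with few calls. One gap remains. We proved the joint rate $\kappa/K$ optimal only for uniform-order schedules fixed in advance, and we do not know whether unrestricted algorithms can replace the product $\kappa\Delta$ in Corollary 4.2 by a sum.

## References

M. Ahmed, L. Chebbah, J. Dinh, M. Patterson, and H. Venkateswara. Domino: Joint unmasking via first-order Markov chain for few-step masked diffusion. arXiv:2611.18645, 2026.

N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.

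Anonymous. Parallel unmasking under unknown dependence: Exact minimax batching. Submitted to *ICLR*, 2027.

P. Bansal and S. Sanghavi. Enabling approximate joint sampling in diffusion LMs. arXiv:2509.22738, 2025.

O. Cappé, E. Moulines, and T. Rydén. *Inference in Hidden Markov Models*. Springer, 2005.

S. Chen, K. Cong, and J. Li. Optimal inference schedules for masked diffusion models. *COLT*, 2026.

S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

D. Dmitriev, Z. Huang, and Y. Wei. Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008, 2026.

R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications*, 15(3), 1970.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

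D. Israel, G. Van den Broeck, and A. Grover. Accelerating diffusion LLMs via adaptive parallel decoding. arXiv:2506.00413, 2025.

A. Jacot. Polynomial speedup in diffusion models with the multilevel Euler–Maruyama method. Preprint, 2026.

W. Kang et al. ParallelBench: Understanding the trade-offs of parallel decoding in diffusion LLMs. arXiv:2510.04767, 2025.

H. Lavenant and G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.

Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

G. Li and C. Cai. Breaking AR's sampling bottleneck: Provable acceleration via diffusion language models. arXiv:2505.21400, 2025.

I. Li, Z. Shao, B. Wang, R. Yu, G. Van den Broeck, and A. Liu. Breaking the factorization barrier in diffusion language models. arXiv:2603.00045, 2026.

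A. Liu, O. Broadrick, M. Niepert, and G. Van den Broeck. Discrete copula diffusion. *ICLR*, 2025.

M. J. Wainwright. The data geometry of masking diffusion: Certified-optimal schedules via unmasking growth complexity. arXiv:2608.13520, 2026.

Y. Zhao and C. Cai. Adaptation to intrinsic dependence in diffusion language models. arXiv:2602.20126, 2026.

## A Stale corrections and draft catch-up

Let $\mathcal F_t$ record the first $t$ positions and their values. Given $\mathcal F_t$, both $\pi_{t+1}$ and $\pi_n$ are uniform among the masked positions. We may therefore evaluate each term of the KL chain rule at the probe. This gives Eq. (5) and
$$E_{\mathcal N}(p,r)=\sum_t\mathbb E\,D_{\rm KL}(p^t\|\widehat p^{\,t}).\tag{18}$$
Given $\pi$, the sequence $(p^t)_t$ is a martingale.

The function $\mathsf{kl}$ is subadditive by the log-sum inequality, and $\mathsf{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. For a probability vector $\mu$ and positive weights $W$ of total mass $|W|$, the bound $\log|W|\le|W|-1$ gives
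$$D_{\rm KL}\big(\mu\,\big\|\,W/|W|\big)\le\sum\mathsf{kl}(\mu,W).\tag{19}$$
Put $h^t=(\sqrt{p^t}-\sqrt{r^t})^2$. Then
$$\mathbb E\sum h^t\le Z_t,\qquad e^t\le\tfrac32h^t,\qquad r^t(\sqrt{c^t}-1)^2\le h^t,\qquad (c-1)^2\le8(\sqrt c-1)^2\ \ (0\le c\le3).\tag{20}$$
The second inequality follows from $\tfrac32(x-1)^2-(x^2-3)=\tfrac12(x-3)^2$, and the last from $(1+\sqrt3)^2<8$.

### A.1 Proof of Lemma 3.1

Apply Eq. (19) with $W=c^sr^t+(e^s+\lambda)$, and use subadditivity with $p^t=c^tr^t+e^t$. Together with Eq. (18), this gives $E_{\mathcal N}\le\sum_tB_{s(t),t}$.

For each symbol, $p^t\log c^t\ge p^t-r^t$. This is standard when $c^t=p^t/r^t$, and follows from $\log3>1$ otherwise. Hence $\Phi_t\ge0$. Since $c^t\le p^t/r^t$ and $0\le g^t\le L$, Eq. (20) gives $\Phi_t\le(1+\frac32L)Z_t\le2LZ_t$.

It remains to prove Eq. (8). If $c^s(a)=0$, then $p^t(a)=0$ almost surely, so all terms below are finite. The non-logarithmic terms of $B_{s,t}$ sum to
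$$-1+\sum c^sr^t+\sum e^s+q\lambda=\sum(c^s-1)(r^t-r^s)+q\lambda .$$
Wherever $e^t>0$, we have $c^t=3\ge c^s$. Thus
$$c^tr^t\log(c^t/c^s)\le p^t\log(c^t/c^s).$$
Also, since $e^t\ge p^t-3r^t$ and $g^s\ge0$,
$$e^t\log\frac{e^t}{e^s+\lambda}\le e^t(g^t-g^s)\le e^tg^t-(p^t-3r^t)g^s .$$
The logarithmic terms therefore have total expectation at most
$$\Phi_t-\mathbb E\sum p^t(\log c^s+g^s)+3\,\mathbb E\sum r^tg^s .$$
By the martingale property, we can replace $p^t$ by $p^s$ in the middle term. Since $p^sg^s=(3r^s+e^s)g^s$, the expression equals $\Phi_t-\Phi_s+3\,\mathbb E\sum g^s(r^t-r^s)$. Adding the non-logarithmic terms proves Eq. (8). ∎

### A.2 Proof of Lemma 3.2

Condition on $\mathcal F_u$ and omit the superscript $u$. The pair $(j,i)=(\pi_{u+1},\pi_n)$ is uniform among ordered pairs of distinct masked positions, and $X_j$ has law $p_j$. The function $\Psi$ of Eq. (14) satisfies
$$\sum_br_j(b)\Psi(i,a\mid j,b)=0,\qquad r_j(b)\Psi(i,a\mid j,b)=r_i(a)\Psi(j,b\mid i,a),\tag{21}$$
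because $r$ is a joint law. Symbols of draft probability zero contribute nothing and are omitted. With $w=w_{u+1}$, the definition of influence and the symmetry in Eq. (21) give
$$\operatorname*{avg}_{i\ne j}\sum_a|\Psi(i,a\mid j,b)|=\frac{I_j(b)}w,\qquad \operatorname*{avg}_{j\ne i}\sum_br_j(b)|\Psi(i,a\mid j,b)|=\frac{r_i(a)I_i(a)}w.\tag{22}$$
The first average is over $i$ and the second over $j$.

Let $y=|c^u-1|$ and $z=|c^s-1|$. Both are at most $2$. Where $g^s>0$ we have $z=2$, so $|f^s|\le(1+\frac32L)z\le2Lz$.

By the first identity in Eq. (21), the first expectation in Eq. (9), conditionally on $\mathcal F_u$, equals
$$\operatorname*{avg}_{(i,j)}\sum_{a,b}\big(p_j(b)-r_j(b)\big)\Psi(i,a\mid j,b)f_i^s(a).\tag{23}$$
Use $|p_j-r_j|\le r_jy_j+e_j$ and $y_jz_i\le(y_j^2+z_i^2)/2$. By Eq. (22), the absolute value of Eq. (23) is at most
$$\frac{2L}w\operatorname*{avg}_i\sum I_i\big(\tfrac12r_iy_i^2+\tfrac12r_iz_i^2+2e_i\big).$$
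For the second expectation in Eq. (9), use $p_j\le3r_j+e_j$ and $z^2\le4$:
$$\operatorname*{avg}_{(i,j)}\sum_{a,b}p_j(b)|\Psi(i,a\mid j,b)|z_i(a)^2\le\frac1w\operatorname*{avg}_i\sum I_i\big(3r_iz_i^2+4e_i\big).$$
Both claims now reduce to bounding $\mathbb E\sum I\omega$, where $\omega=ry^2+3rz^2+4e\le16(p+r)$.

By Eq. (20), $ry^2\le8h$, and
$$rz^2\le16\Big[r(\sqrt{c^u}-1)^2+r(\sqrt{c^u}-\sqrt{c^s})^2\Big]\le16\big[h+\mathsf{kl}(c^ur,c^sr)\big].\tag{24}$$
Consequently $\mathbb E\sum\omega\le8Z_u+48(Z_u+G_{s,u})+6Z_u$. Since $I\le\kappa+(I-\kappa)_+$,
$$\mathbb E\sum I\omega\le62\kappa(Z_u+G_{s,u})+16\tau_u\le w\,\Gamma_{s,u}.\tag{25}$$
∎

### A.3 Counting calls

Let $u$ be the index of the first reveal in a batch. Starting at $u=1$, the greedy rule begins the next batch at $u'=\min\{n+1,u+1+\lfloor Mw_u\rfloor\}$. Inside the batch,
$$d(u+j)\le Mw_u-j\le Mw_{u+j},$$
because $w$ is 1-Lipschitz and $M\le1$.

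Before termination, $u'\ge(1+M)u$ when $u\le n/2$, and $n-u'\le(1-M)(n-u)$ when $n/2<u<n$. Allowing also for a batch starting at $n$, the number of calls is at most
$$3+\frac{\log(n/2)}{\log(1+M)}+\frac{\log(n/2)}M\le\frac{4\log n}M .$$
The last step uses $\log(1+M)\ge M\log2$ and $n\ge3$. This proves Eq. (2).

## B Low-influence drafts

### B.1 Proof of Proposition 4.3

The claim for product laws is immediate.

*Arrangements and urns.* Let $\mu$ and $\mu'$ be the law of another masked token before and after revealing $b$, and let $\mathbf 1_b$ be the point mass at $b$. For an arrangement,
$$\mu=\Big(1-\frac1{n-u}\Big)\mu'+\frac1{n-u}\mathbf 1_b,$$
so $\|\mu'-\mu\|_1\le2/(n-u)$. For an urn, $\mu'=(1-\theta)\mu+\theta\mathbf 1_b$ with $\theta\le1/(u+1)$. In both cases $w_{u+1}\|\mu'-\mu\|_1\le2$.

*Dobrushin laws.* Let $A_{ik}$ be the largest total variation change in the law of $X_i$, given all other coordinates, when only $X_k$ changes. Assume $\sum_iA_{ik}\le\alpha$ for every $k$. Fix a context and two values at $j$. Couple the two Gibbs samplers maximally at each update, and take a stationary law of the coupled chain. Its disagreement probabilities satisfy $\theta_i\le A_{ij}+\sum_{k\ne j}A_{ik}\theta_k$. Hence $\sum_{i\ne j}\theta_i\le\alpha/(1-\alpha)$. Averaging over the second value at $j$ gives the bound.

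*Hidden Markov models.* This is the usual forgetting argument (Cappé et al., 2005). Given any observations, the hidden states form a Markov chain. Its forward kernels are proportional to $P(z,y)\beta(y)$ for some $\beta\ge0$. With $\bar P(y)=\max_zP(z,y)$, each row dominates $\sigma$ times the law proportional to $\bar P\beta$. Its backward kernels are proportional to $\nu(z)P(z,y)$ for some probability vector $\nu$, so each row dominates $\sigma\nu$.

Revealing $X_j$ leaves unchanged all kernels leading away from $j$. Its total variation effect at distance $k$ is therefore at most $(1-\sigma)^k$. Summing the $\ell_1$ distances on both sides gives at most $4/\sigma$.

*Arbitrary Markov chains.* The probe affects only the $k$ other positions in its run of consecutive masked positions. For $u=0$, we have $I^0\le2$. For $u\ge1$, the inequality $w_{u+1}/(n-u-1)\le2(u+1)/n$ gives $I^u\le8ku/n$.

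Thus $I^u>\kappa$ requires more than $\kappa n/(16u)$ consecutive masked positions on one side of the probe. The revealed set is a uniform $u$-subset of the other positions, so this has probability at most $2\exp(-\kappa/16)$. Since $I^u\le n$, we obtain $\tau\le4n^2\exp(-\kappa/16)=\epsilon$. ∎

### B.2 Proof of Corollary 4.4

The upper bound is Corollary 4.2 with $\kappa=2$, $\Delta=\log2$, and $q=n$.

The lower bound is a birthday argument, as for the shuffle task of Kang et al. (2025). Suppose no symbol has repeated and at least three positions remain. Then every one-token conditional is uniform on the unused symbols. A batch of size $b$ avoids a repetition with probability at most $\exp(-b(b-1)/(2n))$. Hence
$$\mathbf 1\{\text{no repetition so far}\}\,\exp\Big(\sum_a b_a(b_a-1)/(2n)\Big)$$
is a supermartingale, where the sum covers batches begun with at least three positions remaining. On a completed run, $\sum_ab_a(b_a-1)\ge n^2/K-n-2$. The success probability is therefore at most $\exp(1-n/(2K))$. ∎

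## C Accurate drafts with hidden errors

We prove Theorem 4.5. Fix $m$ distinct points of $\mathbb F_q$, and call the first $m$ positions *code positions*. For $1\le k<m$ and $\alpha\in\mathbb F_q$, let $C_{k,\alpha}\subset\mathbb F_q^n$ consist of the strings whose code positions evaluate, at these points, a polynomial
$$\alpha T^k+\text{terms of degree below }k .$$
With $\eta=1/(128n)$, put
$$p_{k,\alpha}=(1-\eta)\operatorname{Unif}(C_{k,\alpha})+\eta\operatorname{Unif}(\mathbb F_q^n),\qquad r=\operatorname*{avg}_{k,\alpha}p_{k,\alpha}.$$
Then $p_{k,\alpha}\le(m-1)q\,r$, so $\Delta\le\log(2m^2)$. Under $r$, the other positions are uniform and independent of everything else. The sum in Eq. (6) is therefore at most $2(m-1)$.

Consider a context that reveals $j$ code positions.

- If $j<k$, all returned conditionals are uniform, because any $k$ code positions are jointly uniform under $p_{k,\alpha}$.
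- If $j>k$, interpolation shows that the context is compatible with $C_{k,\alpha}$ for at most one $\alpha$. For every other $\alpha$, all returned conditionals are uniform.

Fix the algorithm's randomness. Its *null run* is the run in which every call returns uniform conditionals. This is the shadow-execution device of Anonymous (2027). Draw $(k,\alpha)$ uniformly and independently of that randomness.

*Part 1.* Each call of the null run has a nonuniform true answer with probability at most $1/(m-1)+1/q$. The null run's output belongs to $C_{k,\alpha}$ with probability at most $1/q$. If none of these events occurs, the actual run equals the null run and misses $C_{k,\alpha}$. For some target, the output therefore lies in $C_{k,\alpha}$ with probability at most $(2K+1)/(m-1)$. The target gives this set mass at least $1-\eta\ge1-1/(m-1)$, which proves the claim.

*Part 2.* Say that $k$ is *skipped* if the $k$th and $(k+1)$st code positions in reveal order lie in the same batch. No call then reveals exactly $k$ code positions. The first $k+1$ code values of the null run determine one value of $\alpha$. For every other value, the actual run equals the null run and misses $C_{k,\alpha}$.

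The number of skipped indices is at least half the number of code positions that share a batch with another code position. With probability at least $1/2$, a given code position lies in a batch of size $b\ge n/(2K)\ge2$. In that case $b-1\ge n/(4K)$, so its batch contains another code position with probability at least $1-\exp(-(m-1)/(4K))$. Averaging over $k$ and using $1-1/q\ge1/2$, some target is missed with probability at least
$$\theta=\tfrac18\Big(1-\exp\Big(-\frac{m-1}{4K}\Big)\Big)\ge\tfrac1{128}\min\{1,m/K\}\ge4\eta .$$
That target gives the complement of $C_{k,\alpha}$ mass at most $\eta$. Data processing and $\mathsf{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$ give
$$D_{\rm KL}(p\|\widehat p)\ge(\sqrt\theta-\sqrt\eta)^2\ge\theta/4 .\qquad∎$$

## D Proofs for learned predictors and ladders

### D.1 Proof of Proposition 5.1

With $\Delta$ defined as $\sum_tZ_t$, consistency of the draft was used only in Eq. (21). Without symmetry, the second identity in Eq. (22) holds with $\widetilde I$ in place of $I$. Without the first identity in Eq. (21), Eq. (23) acquires the extra term
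$$\frac1w\operatorname*{avg}_i\sum r_i\,\iota_i\,f_i^s .$$
By $|f^s|\le2Lz$, $|\iota|z\le(\iota^2+z^2)/2$, and Eq. (24), its expected absolute value is at most
$$\frac{2L}w\Big[\tfrac12\,\mathbb E\sum r\iota^2+8(Z_u+G_{s,u})\Big].$$
Add this to the bound from Eq. (25). Since $62\kappa+8\le64\kappa$ for $\kappa\ge4$, Lemma 3.2 holds with Eq. (15). The other proofs are unchanged. ∎

### D.2 Stability of the square-root residual

For random vectors $\xi^0,\dots,\xi^{n-1}$, write $|\!|\!|\xi|\!|\!|=\big(\sum_t\mathbb E\|\xi^t\|_2^2\big)^{1/2}$.

**Lemma D.1.** Under the hypotheses of Theorem 4.1 or Proposition 5.1, let $v^t=\sqrt{p^t}-\sqrt{r^t}$ and $\beta=\rho\Delta_\kappa+\epsilon$. Then $|\!|\!|v^t-v^{s(t)}|\!|\!|^2\le5\beta$.

*Proof.* Write $s=s(t)$ and $W=c^sr^t+e^s+\lambda$. For each symbol, put $F(x)=\sqrt{c^sx^2+e^s}-x$ on $x\ge0$. Then
$$v^t-v^s=\big(\sqrt{p^t}-\sqrt W\big)+\big(\sqrt W-\sqrt{W-\lambda}\big)+\big(F(\sqrt{r^t})-F(\sqrt{r^s})\big).$$
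The first term has squared norm at most $\mathcal B\le\beta$, and the second at most $nq\lambda\le\beta/3$.

If $e^s=0$, then $F$ has slope $\sqrt{c^s}-1$. If $e^s>0$, then $c^s=3$ and $|F'|\le1$. In both cases $F$ is $|c^s-1|$-Lipschitz. The square of the third term is thus at most $(c^s-1)^2|r^t-r^s|$. By Eqs. (9) and (13), its squared norm is at most
$$64M(\kappa\Delta+\kappa\mathcal B+\tau)\le\beta/8 .$$
Finally, $3(1+\frac13+\frac18)<5$. ∎

### D.3 Proof of Theorem 5.2

Let $v_\ell^t=\sqrt{p^t}-\sqrt{r^{(\ell),t}}$ and $s_0(t)=t$. Equation (16) rearranges to
$$\sqrt{p^t}-y^t=v_J^{s_J(t)}+\sum_{\ell=1}^J\Big(v_{\ell-1}^{s_{\ell-1}(t)}-v_{\ell-1}^{s_\ell(t)}\Big).$$
The first term has norm at most $\sqrt{\widehat\Delta}$. In the $\ell$th summand, add and subtract $v_{\ell-1}^t$ and apply Lemma D.1 to each difference. Its norm is at most $2\sqrt{5\beta_\ell}$, where $\beta_\ell=\rho_\ell\Delta^{(\ell-1)}+\epsilon$.

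Clipping cannot increase the distance to $\sqrt{p^t}$, and the floor adds at most $\sqrt{nq\lambda}\le\sqrt{\epsilon/3}$ to the norm. The sampling weights $W^t$ therefore satisfy
$$|\!|\!|\sqrt{p^t}-\sqrt{W^t}|\!|\!|\le\sqrt{\widehat\Delta}+6\sum_\ell\sqrt{\beta_\ell}.\tag{26}$$

To return to KL, write $\mathsf{kl}(x^2,1)=\int_1^x4y\log y\,dy$. Use $y\log(1/y)\le1-y$ for $y\le1$, and $y\log y\le(y-1)(1+\log x)$ for $1\le y\le x$. This gives the standard bound
$$\mathsf{kl}(a,b)\le\big(2+\log_+(a/b)\big)(\sqrt a-\sqrt b)^2 .$$
Since $p^t/W^t\le1/\lambda$, the prefactor is at most $2+L\le2L$. The chain rule and Eqs. (19) and (26) prove Eq. (17). ∎

### D.4 Proof of Corollary 5.3

Take $r^{(0)}$ uniform. It has no model cost and has budget at most $n\log q\le2^J\delta$. For $1\le\ell<J$, let $r^{(\ell)}$ be the given draft with $k=J-\ell$. Choose
$$\epsilon=\min\{1,\delta\}/J^2,\qquad \rho_\ell=2^{-(\gamma+1)(J-\ell)/2}.$$
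Then $L=O(L_\delta)$ and $\rho_\ell\Delta^{(\ell-1)}\le2\delta\cdot2^{-(\gamma-1)(J-\ell)/2}$. The sum in Eq. (17) is $O_\gamma(\sqrt\delta)$, and $\widehat\Delta\le\delta$. This proves the error bound.

By Eq. (2), level $\ell$ needs at most $2048(1+\kappa)L\log n/\rho_\ell$ refreshes. Each costs at most $2\cdot2^{-\gamma(J-\ell)}$. The total model cost is at most
$$4096(1+\kappa)L\log n\sum_{k\ge0}2^{-(\gamma-1)k/2}=O_\gamma\big((1+\kappa)L_\delta\log n\big).\qquad∎$$
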